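# Online Convex Learning over the Air: Optimal Regret with Energy Polylogarithmic in Time When Devices Drift Together

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much transmit energy $N$ devices need to train a $d$-dimensional model online for $T$ rounds over a Gaussian multiple access channel, given local channel inversion and an ideal downlink. The losses are convex and Lipschitz. They are drawn independently from distributions that may change arbitrarily over time, which includes any fixed loss sequence. We propose Self-Financing Analog Aggregation (SFAA), in which spending energy lowers the training loss, and the resulting lead pays for a cheaper learning rate. Suppose the differences between the devices' expected gradients are constant in time. Then we attain the optimal $\mathcal O(\sqrt T)$ expected regret against the best fixed model with $\mathcal O(d^2\log^8(dT))$ total energy per device. If these differences vary by at most a known $\zeta$, any regret $R\ge20\sqrt T$ is attained with energy $\tilde{\mathcal O}(d^2+d^{3/2}\zeta T/(NR))$. For arbitrary protocols and long enough horizons, energy $\Omega(d^2)$ is necessary for large $d$, and $\Omega(\zeta T/(NR))$ is necessary for $N\ge2$. Finally, for fixed $N$ and even with $\zeta=0$, packet-based transmission needs $\Omega(\sqrt T)$ energy to reach regret $\mathcal O(\sqrt T)$, and so does any code that reproduces online gradient descent.**

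***Index Terms*—Federated learning, over-the-air computation, online convex optimization, long-term energy constraint, lower bounds**

## I. Introduction

An edge server that keeps a model up to date relies on transmissions from battery-powered devices. Analog aggregation lets these devices share one channel, since the channel adds their signals. Wang, Liang, Dong, Boudreau, and Abou-Zeid [1] argued that the learning rule and the analog transmission should be designed together, over the whole run, under individual long-term power constraints. Their algorithms use virtual queues to bias the local models toward ones that are cheap to send.

Two questions remain after [1]. How much energy does online training require? And how much can a joint design save over the best way of transmitting a standard learning rule? The budgets in [1] and its successor [2] grow linearly with the number of rounds $T$. This appears natural when the data may drift at any time, because the server seems to need a steady supply of new information.

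We show that it does not. When the devices drift together, the optimal regret is attainable with a total energy that is polylogarithmic in $T$.

The reason is that one quantity plays two roles. Sending gradient sums over dyadic time intervals costs energy proportional to the sum of their squared norms. A model that leans against those same sums lowers its loss in proportion to the same quantity. Thus a loss sequence that is expensive to transmit also puts the learner ahead of its benchmark. A sufficient lead pays for halving the learning rate, and after $\log_2T$ halvings no further communication is needed.

Turning this observation into a theorem raises three difficulties. Channel noise perturbs the deployed model, which is costly when the losses are nonlinear. The times at which the server acts depend on that noise. Finally, heterogeneous gradients consume energy but cancel in the air, so they earn nothing.

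All of our results concern convex Lipschitz losses that do not react to the learner, and expected regret against a fixed model. The parameter $\zeta$ bounds the variation over time of the differences between the devices' expected gradients. Our contributions are as follows.

- We propose SFAA and prove that regret $R\ge20\sqrt T$ is attainable with energy $\tilde{\mathcal O}(d^2+d^{3/2}\zeta T/(NR))$ per device, on every sample path. When $\zeta=0$, regret $20\sqrt T$ costs $\mathcal O(d^2\log^8(dT))$. This case allows arbitrary common drift, fixed heterogeneity, and mini-batch noise.
- We prove converses for all interactive protocols. Energy $\Omega(d^2)$ is needed when $d$ and $T/(d^4NR)$ exceed a constant. Energy $\Omega(\zeta T/(NR))$ is needed when $N\ge2$ and this ratio is at least $5$. In these ranges our bound is tight up to logarithms, in all parameters when $\zeta=0$ and for fixed $d$ when $\zeta>0$.
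- We show that both analog transmission and joint design can save an exponential amount of energy. For fixed $d$ and $N$, $\zeta=0$, and $R=20\sqrt T$, schemes that pay a fixed minimum energy per transmission need $\Omega(\sqrt T)$ energy. So does every code that tracks the iterates of online gradient descent.

Section II reviews earlier work, and Section III states the model. Section IV presents SFAA and its performance bounds. Section V proves the converses, and Section VI concludes.

## II. Related Work

### A. FL with Analog Aggregation

Power-constrained analog aggregation for federated learning (FL) was studied in [3], [4], and in online form in [1], [2], [5]. Sending each scaled gradient as it arrives attains regret of order $R$ with energy of order $dT^2/(N^2R^2)$ per device, which is $dT/N^2$ at the optimal regret. The converses of [6], [7] show that scaled transmission is essentially optimal at low signal-to-noise ratio when each stochastic gradient is encoded separately. Our encoders have memory, so those converses do not apply. Our improvement concerns long horizons: for very large $N$, the quantity $dT/N^2$ can be smaller than our bound.

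### B. Online Learning with Limited Communication

For a stationary objective, logarithmic communication is known to be compatible with optimal regret [8]. For arbitrary loss sequences, lazy algorithms attain near-optimal regret with about $\sqrt T$ model changes in fixed dimension [9]–[11], and this many changes are necessary [10], [12]. Compression in every round is treated in [13]. We know of no earlier scheme whose total uplink cost is polylogarithmic in $T$ at the optimal regret for arbitrary sequences.

The closest idea is due to Kanade, Liu, and Radunović [14]. They use the negative regret of a learner restarted inside short blocks to offset the cost of infrequent synchronization. Their communication remains linear in $T$ for a fixed number of sites.

### C. Techniques Used in This Work

Dyadic aggregation comes from private counting [15] and its use in online learning [16]. We use continuous exponential weights [17], control variates [18], and computation of sums over a multiple access channel [19]. Restarting once the regret is negative appears in bandit convex optimization [20]. The energy queue follows [1]. Our converses use the cut-and-paste identity [21], a hidden-matrix construction inspired by [22], and the block construction of [10], [12].

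## III. System Model and Problem Formulation

### A. Learning Objective

Let $\mathcal X$ be the closed unit ball in $\mathbb R^d$. In round $t\le T$, the server deploys and broadcasts $x_t\in\mathcal X$. Device $n$ then observes its loss function $f_t^n$. The global loss is $f_t=\frac1N\sum_nf_t^n$. We write $\nabla f_t^n$ for a fixed choice of subgradient and $\nabla f_t$ for the average of these choices. The regret is

$$\mathrm{Reg}=\max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\big[f_t(x_t)-f_t(x)\big].$$

Its worst-case order is $\sqrt T$ even with ideal communication.

**Assumption 1.** Each $f_t^n$ is convex, and $\|\nabla f_t^n(x)\|\le1$ on $\mathcal X$.

**Assumption 2.** The tuples $(f_t^1,\dots,f_t^N)$ are independent across $t$, and independent of the channel and of the protocol's randomness. Their laws are unknown and arbitrary. In particular, the losses may be any deterministic sequence.

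**Assumption 3.** For a known $\zeta\in[0,2]$ and unknown maps $b^n:\mathcal X\to\mathbb R^d$,

$$\big\|\mathbb E[\nabla f_t^n(x)-\nabla f_t(x)]-b^n(x)\big\|\le\zeta,\qquad\forall x,n,t.$$

Assumption 3 always holds with $\zeta=2$. It holds with $\zeta=0$ if $N=1$, or if each device draws i.i.d. batches from its own dataset as in [1]. It still holds with $\zeta=0$ after any common time-varying loss is added at all devices.

### B. Over-the-Air Aggregation

Each device knows its own fading gains. Their magnitudes lie in $[h_{\min},h_{\max}]$ with $h_{\min}>0$, and they are independent of the noise. We describe a transmission by the real signal $s^n$ that reaches the server after channel inversion. The server receives

$$y=\sum_{n=1}^Ns^n+z,$$

where all noise coordinates are independent $\mathcal N(0,1)$. The *energy* of device $n$ is the sum of $\|s^n\|^2$ over the entire run. Its physical transmit energy lies between $h_{\max}^{-2}$ and $h_{\min}^{-2}$ times this value.

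A round has two uplink slots, each followed by an error-free broadcast. SFAA uses $\mathcal O(d\log(dT))$ real channel uses per round. The converses allow any number of slots and channel uses.

### C. Problem Formulation

A *protocol* may use arbitrary encoders, decoders, memory, and shared randomness. A device's signal may depend on all of its losses so far and on all earlier broadcasts. The horizon $T$ is known. We study

**P1:** Find the infimum $\mathcal E^\star(R)$ of all $\mathcal E$ such that some protocol has $\mathrm{Reg}\le R$, and expected energy at most $\mathcal E$ at each device, on every instance satisfying Assumptions 1–3.

## IV. Self-Financing Analog Aggregation (SFAA)

### A. SFAA Algorithm

Let $M=\mathcal O(d\log(dT))$ be the number of channel uses reserved per round for the messages below. Set

$$\Lambda=\lceil\log_2(4dT)\rceil,\quad\kappa=d\Lambda,\quad B=\tfrac1{1600},\quad K=\lceil12\kappa/B^2\rceil,$$

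$$A=\sqrt{2\ln(2MT^2)},\qquad\lambda=200\Lambda A\sqrt d/B.$$

Note that $A^2=\mathcal O(\Lambda)$. The algorithm has one parameter, $\rho\ge2\sqrt\kappa/B$.

Time is divided into *phases* $k=0,1,\dots$, and phases are divided into *epochs*. Phase $k$ uses

$$\rho_k=2^k\rho,\qquad\beta=\kappa/\rho_k,\qquad\nu=\sqrt\kappa/\rho_k\le B/2,\qquad L=\min\{T,\lceil N/(\nu\zeta)\rceil\},$$

with $L=T$ if $\zeta=0$. If $\rho_k\ge T$, the devices stay silent and the server deploys $0$ for all remaining rounds. Otherwise, the server starts the phase by resetting a density $p$ on $\mathcal X$ to $p_0\propto e^{-\kappa\|x\|^2/2}$.

An epoch starts with a broadcast of the mean $m$ and covariance $\Sigma$ of $p$. We number its rounds $i=1,\dots,\tau$ and define

$$g_i^n=\beta\Sigma^{1/2}\nabla f_i^n(m),\qquad g_i=\frac1N\sum_ng_i^n,\qquad S_i=g_1+\dots+g_i.$$

For a sequence $w$ and an integer interval $I$, write $w(I)=\sum_{i\in I}w_i$. Let $\omega(i)$ be the largest power of two dividing $i$. Put $I_i=(i-\omega(i),i]$ and $[i]_j=2^j\lfloor i/2^j\rfloor$.

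*1) Exact sums.* A device sends a bit as a pulse of height $0$ or $3A$. If the noise has magnitude at most $A$, rounding the output reveals how many devices sent a one. By sending binary digits in parallel, the devices can therefore deliver the exact sum of their integers.

When $i$ is a power of two or $i=\tau$, device $n$ rounds $\sum_{i'\le i}\nabla f_{i'}^n(m)$ to a point $G_i^n$ of the grid $(dT)^{-1}\mathbb Z^d$. The rounding error is at most $1/T$. From $\mathcal O(d\Lambda)$ pulses per device, the server obtains $G_i=\frac1N\sum_nG_i^n$ and broadcasts it. The control variates are $c_1^n=0$ and

$$c_i^n=2^{-j}\beta\Sigma^{1/2}(G_{2^j}^n-G_{2^j}),\qquad2^j<i\le2^{j+1}.\tag{1}$$

They sum to zero over the devices.

*2) Analog transmission.* Device $n$ sets $u_i^n=g_i^n-c_i^n$ and updates an energy queue:

$$Q_i^n=Q_{i-1}^n+\|u^n(I_i)\|^2,\qquad Q_0^n=0.\tag{2}$$

If $Q_i^n\le36N^2\Lambda^3$, it sends $(\lambda/N)u^n(I_i)$ over $d$ channel uses. Otherwise, it sends a one-bit *flag* on a separate channel use. From the analog output $y_i$, the server computes

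$$\hat S_i=\hat S_{i-\omega(i)}+y_i/\lambda,\qquad\hat S_0=0.\tag{3}$$

*3) Model update.* The deployed model is $x_i=m+\Sigma^{1/2}v_i$, where $v_1=0$ and

$$v_{i+1}=-6\hat S_i-\frac2\Lambda\sum_{j=0}^{\Lambda-1}\big(\hat S_i-\hat S_{[i]_j}\big).\tag{4}$$

*4) Tangent reports.* The nonlinear part of a local loss is

$$r_i^n(x)=f_i^n(x)-f_i^n(m)-\langle\nabla f_i^n(m),x-m\rangle\ge0,$$

and $r_i$ denotes its average over $n$. In each round, shared randomness selects one device uniformly. That device rounds the tangent of $r_i^n$ at $x_i$ downward to an affine function $\ell$, described by $\mathcal O(d\Lambda)$ bits, such that

$$\ell\le r_i^n\ \text{ on }\mathcal X,\qquad\ell(x_i)\ge r_i^n(x_i)-1/T.$$

Let $\alpha=\max\{\ell(x_i),0\}$. With probability $40\beta\alpha$, the device sends an indicator bit and $\ell$ by pulses. In that case, the server sets $H(x)=\max\{\ell(x),0\}/(40\alpha)$. If no tangent is sent during the epoch, $H=0$.

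*5) End of an epoch.* The epoch ends, and is called *productive*, when the server detects a flag, detects a tangent, or finds $\|\hat S_i\|>B$. Failing that, it ends when $i=L$ or the horizon is reached. The server then replaces $p$ by

$$p^+\propto p\,e^{-U},\qquad U(x)=\beta\langle G_\tau,x-m\rangle+H(x).\tag{5}$$

**Algorithm 1** SFAA: one round at device $n$

1. Observe the loss and update the queue by (2).
2. In slot one, send the analog signal or a flag, and possibly a tangent. Send at most one flag and one tangent per epoch.
3. In slot two, send $G_i^n$ if $i$ is a power of two or the epoch has ended.

**Algorithm 2** SFAA: one round at the server

1. Deploy the model given by (4).
2. After slot one, update (3) and announce whether the epoch has ended.
3. After slot two, broadcast $G_i$ if it was sent. If the epoch has ended, apply (5).
4. After the $K$th productive epoch of a phase, start the next phase.

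**Remark 1.** A device evaluates its loss and subgradient at no more than two points per round. We assume that the server computes $m$ and $\Sigma$ exactly, and we do not analyze its running time.

### B. Performance Bounds of SFAA

The functions $U$ are convex, so $p$ always equals $p_0$ times a log-concave function.

**Lemma 1.** Let $X\sim p$ and $Y=\Sigma^{-1/2}(X-m)$. Then:

(i) $\Sigma\preceq\kappa^{-1}\mathrm I$.

(ii) Every closed half-space that contains a point of norm at most $1/4$ contains $Y$ with probability at least $1/e-1/4$.

(iii) $\mathbb Ee^{\langle a,Y\rangle}\le e^{\|a\|^2}$ whenever $\|a\|\le1/8$.

*Proof:* Part (i) is the Brascamp–Lieb covariance bound for a $\kappa$-strongly log-concave density [23]. Any unit projection $Z$ of $Y$ is log-concave, with mean zero and variance one. By [24, Sec. 5], such a variable has density at most one, $\mathbb P(Z\ge0)\ge1/e$, and $\mathbb P(|Z|>t)\le e^{1-t}$. The first two facts give (ii). The third gives $\mathbb E|Z|^j\le e\,j!$. Hence, for $|a|\le1/8$,

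$$\mathbb Ee^{aZ}\le1+\frac{a^2}2+\frac{e|a|^3}{1-|a|}\le1+a^2.\qquad\blacksquare$$

By (i), $\|g_i^n\|\le\nu$. Every estimate used in (4) has norm at most $B$, so $\|v_i\|\le10B$. Part (ii) then implies $x_i\in\mathcal X$, since otherwise a half-space containing $x_i$ would have zero mass. Also, $\alpha\le2\|x_i-m\|$ gives $40\beta\alpha\le800\nu B\le1$. Thus the algorithm is well defined.

*1) Bound for the Regret:* With probability at least $1-1/T$, all $MT$ noise coordinates have magnitude at most $A$. We condition on this event in Lemmas 2–5. The noise coordinates remain independent, symmetric, and independent of the losses, and all pulses are decoded correctly.

These lemmas concern one epoch, and their expectations are conditional on the history at its start. Let $\chi$ indicate that the epoch is productive, and let $\theta$ indicate that a tangent is sent. Define

$$V(w)=\sum_{j=0}^{\Lambda-1}\sum_{a\ge0}\big\|w\big((a2^j,(a+1)2^j]\cap[1,\tau]\big)\big\|^2.$$

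Then $\sqrt V$ is a seminorm, and

$$\sqrt{V(w)}\le\sqrt\Lambda\sum_{i\le\tau}\|w_i\|.\tag{6}$$

The first step shows that update (4) earns an amount proportional to $V(g)$.

**Lemma 2.** We have $\|S_\tau\|\le2B$. In each round without a flag, $\|\hat S_i-S_i\|\le B/200$. Moreover,

$$\mathbb E\sum_{i\le\tau}\langle g_i,v_i\rangle\le\mathbb E\Big[-3\|S_\tau\|^2-\frac{V(g)}\Lambda+4\nu^2\tau+\frac{B^2}4\chi\Big].$$

*Proof:* Without a flag, the control variates cancel, and $y_i=\lambda g(I_i)+z_i$. Put $a^+=a+\omega(a)$. Unrolling (3) gives

$$\hat S_i-S_i=\sum_{a:\,a\le i<a^+}z_a/\lambda.\tag{7}$$

The indices in this sum are the nonzero binary truncations of $i$, so there are at most $\Lambda$ of them. Each term has norm at most $B/(200\Lambda)$. This proves the bound on the estimation error.

Extend $S_i$ beyond $\tau$ using the same $m$, $\Sigma$, and $\beta$. Let $\tau^\circ$ be the first $i$ at which $\|S_i\|>3B/2$, or $i=L$, or the horizon is reached. Given the history, $\tau^\circ$ depends only on the losses. For $i<\tau$ we have $\|S_i\|\le B+B/200$, so $\tau\le\tau^\circ$, with equality if $\chi=0$. Since $\nu\le B/2$, we have $\|S_i\|\le2B$ for all $i\le\tau^\circ$.

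Now split (4) into its noiseless part and its noise part. For any interval $I$,

$$2\sum_{i\in I}\Big\langle g_i,\sum_{i'\in I,\,i'<i}g_{i'}\Big\rangle=\|g(I)\|^2-\sum_{i\in I}\|g_i\|^2.$$

Apply this identity to $[1,\tau]$ and to each interval in the definition of $V$. The noiseless part contributes exactly

$$-3\|S_\tau\|^2-V(g)/\Lambda+4\sum_{i\le\tau}\|g_i\|^2.$$

By (7), $z_a$ enters $v_{i+1}$ only when $a\le i<a^+$. For these $i$, it appears in $\hat S_i-\hat S_{[i]_j}$ exactly when $\omega(a)<2^j$. Its coefficient in $v_{i+1}$ is therefore $-\gamma_a/\lambda$, for a deterministic $\gamma_a\in[6,8]$. The noise part contributes

$$Z=-\sum_a\mathbf 1\{a\le\tau\}\frac{\gamma_a}\lambda\big\langle z_a,\ S_{\min\{a^+,\tau\}}-S_a\big\rangle.$$

Define $Z^\circ$ by replacing $\min\{a^+,\tau\}$ with $\min\{a^+,\tau^\circ\}$. The event $\{a\le\tau\}$ is decided before round $a$, and the new second argument of the inner product depends only on the losses. Hence $\mathbb EZ^\circ=0$.

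The replacement has an effect only if $\chi=1$, and then only on the at most $\Lambda$ terms with $a\le\tau<a^+$. Thus

$$|Z-Z^\circ|\le8\cdot\frac B{200}\cdot4B\,\chi\le\frac{B^2}4\chi.\qquad\blacksquare$$

Next, we show that a queue overflow certifies a large $V(g)$, up to a term caused by sampling noise.

**Lemma 3.** There is a random variable $W\ge0$ with $\mathbb EW\le4\nu^2\mathbb E\tau$ such that $V(g)/\Lambda+W\ge1$ whenever a flag is sent.

*Proof:* Fix a device $n$. By Assumptions 2 and 3,

$$g_i^n-g_i=b+e_i+\xi_i^n,$$

where $b=\beta\Sigma^{1/2}b^n(m)$, $\|e_i\|\le\nu\zeta$, and the $\xi_i^n$ are martingale differences with conditional second moment at most $4\nu^2$.

Put $\bar\xi_1=0$, and $\bar\xi_i=2^{-j}\xi^n((0,2^j])$ for $2^j<i\le2^{j+1}$. Subtracting (1) removes $b$ for all $i\ge2$. Hence

$$u^n=g+\xi^n-\bar\xi+\eta,$$

where $\|\eta_1\|\le2\nu$ and $\|\eta_i\|\le2\nu\zeta+2\nu/T$ for $i\ge2$. The choice of $L$ gives $\sum_{i\le\tau}\|\eta_i\|\le2N+4\nu\le3N$. By Cauchy–Schwarz,

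$$\sum_{i\le\tau}\|\bar\xi_i\|\le\sum_{j:\,2^j<\tau}\|\xi^n((0,2^j])\|\le\sqrt{\Lambda V(\xi^n)}.$$

Using (6) and the triangle inequality,

$$\sqrt{V(u^n)}\le\sqrt{V(g)}+2\Lambda\sqrt{V(\xi^n)}+3N\sqrt\Lambda.$$

The intervals $I_i$ are distinct dyadic intervals. A flag from device $n$ therefore implies $V(u^n)\ge Q_\tau^n>36N^2\Lambda^3$. By the last display, either $V(g)>\Lambda$ or $V(\xi^n)>N^2\Lambda$.

Take $W=\sum_nV(\xi^n)/(N^2\Lambda)$. The vectors $\mathbf 1\{i\le\tau\}\xi_i^n$ are orthogonal in $L^2$, so $\mathbb EV(\xi^n)\le4\nu^2\Lambda\,\mathbb E\tau$. This gives the bound on $\mathbb EW$. ∎

The tangent reports account for the nonlinear part of the loss.

**Lemma 4.** The following hold:

(i) $\beta\,\mathbb E\sum_{i\le\tau}r_i(x_i)\le\mathbb E[\theta/40+\beta\tau/T]$.

(ii) $\mathbb EH(x)\le\beta\,\mathbb E\sum_{i\le\tau}r_i(x)$ for each $x\in\mathcal X$.

(iii) $\ln\int e^{-2H}p\,dx\le-\theta/10$.

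*Proof:* Condition on reaching round $i$, on the past, and on that round's losses. A tangent is then sent with probability at least $40\beta(r_i(x_i)-1/T)$. If device $n$ is selected, its expected contribution to $H(x)$ is at most $\beta\max\{\ell(x),0\}\le\beta r_i^n(x)$. Summing over the rounds proves (i) and (ii).

For (iii), suppose $\ell$ is sent in round $i$. Then $\ell(m)\le0$ and $\ell(x_i)=\alpha>0$, so

$$\ell\big(m+40(x_i-m)\big)\ge40\alpha.$$

Thus $H\ge1$ on a half-space that, in the coordinates $Y$, contains the point $40v_i$. This point has norm at most $1/4$. By Lemma 1(ii),

$$\int e^{-2H}p\,dx\le1-\Big(\frac1e-\frac14\Big)(1-e^{-2})<e^{-1/10}.\qquad\blacksquare$$

Fix $x^\star\in\mathcal X$, and let $q$ be the uniform density on $(1-1/T)x^\star+\mathcal X/T$. Write $f(q)=\int fq\,dx$. We use relative entropy as the Lyapunov function, with $D=\mathrm{KL}(q\|p)$ and $D^+=\mathrm{KL}(q\|p^+)$.

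**Lemma 5.** In each epoch,

$$\beta\,\mathbb E\sum_{i\le\tau}[f_i(x_i)-f_i(q)]\le\mathbb E\Big[D-D^+-\frac{B^2}2\chi+\Big(8\nu^2+\frac{5\beta}T\Big)\tau\Big].$$

*Proof:* For every $x\in\mathcal X$,

$$\beta[f_i(x_i)-f_i(x)]=\langle g_i,v_i\rangle+\beta r_i(x_i)-\beta\langle\nabla f_i(m),x-m\rangle-\beta r_i(x).\tag{8}$$

Sum over $i\le\tau$ and integrate against $q$. By Lemma 4(ii) and the rounding error in $G_\tau$, the last two terms have expectation at most $-\mathbb EU(q)+2\beta/T$. From (5),

$$-U(q)=D-D^++\ln\int e^{-U}p\,dx.$$

In the coordinates $Y$, the function $U$ is within $2\beta/T$ of $\langle S_\tau,Y\rangle+H$. Since $2\|S_\tau\|\le1/8$, Cauchy–Schwarz with Lemmas 1(iii) and 4(iii) gives

$$\ln\int e^{-U}p\,dx\le2\|S_\tau\|^2-\theta/20+2\beta/T.$$

Bound the first two terms of (8) by Lemmas 2 and 4(i). The left side of the lemma is then at most

$$\mathbb E\Big[D-D^+-\Big(\|S_\tau\|^2+\frac{V(g)}\Lambda+\frac\theta{40}\Big)+\frac{B^2}4\chi+\Big(4\nu^2+\frac{5\beta}T\Big)\tau\Big].$$

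We claim that

$$\|S_\tau\|^2+V(g)/\Lambda+\theta/40+W\ge\tfrac34B^2\chi.$$

If a flag was sent, this follows from Lemma 3. If a tangent was sent, it follows from $\theta=1$. In any other productive epoch, $\|S_\tau\|\ge B-B/200$ by Lemma 2. Substituting the claim and using $\mathbb EW\le4\nu^2\mathbb E\tau$ completes the proof. ∎

**Theorem 1.** Under Assumptions 1–3, for any $\rho\ge2\sqrt\kappa/B$, SFAA satisfies

$$\mathrm{Reg}\le2\rho+\frac{8T}\rho+9.$$

*Proof:* Divide Lemma 5 by $\beta$, take total expectations, and sum over the at most $T$ epochs. Since $\nu^2/\beta=1/\rho_k\le1/\rho$, the terms proportional to $\tau$ total at most $8T/\rho+5$.

In phase $k$, the remaining terms are

$$\frac{\rho_k}\kappa\sum_{\text{epochs}}\Big(D-D^+-\frac{B^2}2\chi\Big).\tag{9}$$

The differences $D-D^+$ telescope to at most $\mathrm{KL}(q\|p_0)\le d\ln T+\kappa/2\le2\kappa$. Hence (9) is at most $2\rho_k$. A completed phase contains $K$ productive epochs, so for such a phase (9) is at most $-4\rho_k$. In a silent phase, the excess loss over $q$ is at most $2T\le2\rho_k$.

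If the last phase has $k\ge1$, its contribution of at most $2\rho_k$ is cancelled by the preceding contribution of at most $-4\rho_{k-1}$. All earlier contributions are negative. The total over phases is therefore at most $2\rho$ on every path.

Replacing $q$ by $x^\star$ adds at most $2$, because the support of $q$ lies within $2/T$ of $x^\star$. Removing the conditioning on the noise adds at most $2T\cdot(1/T)=2$. ∎

*2) Bound for the Total Energy:*

**Theorem 2.** On every sample path, each device running SFAA spends energy

$$\mathcal O\Big(\Lambda^8\Big[d^2+d^{3/2}\frac{\zeta T}{N\rho}\Big]\Big).$$

*Proof:* The queue limits a device's analog energy in one epoch to $36\lambda^2\Lambda^3=\mathcal O(d\Lambda^6)$. The device also sends at most $\Lambda+1$ rounded sums, one tangent, and one flag. Each takes $\mathcal O(d\Lambda)$ pulses of energy $\mathcal O(\Lambda)$. Thus an epoch costs $\mathcal O(d\Lambda^6)$, whether or not decoding is correct.

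At most $\Lambda$ phases involve transmission, so at most $K\Lambda=\mathcal O(d\Lambda^2)$ epochs are productive. Every other epoch, except the last, has length at least $N\rho/(\zeta\sqrt\kappa)$. There are at most $\sqrt\kappa\,\zeta T/(N\rho)$ of these, and none if $\zeta=0$. Multiplying the number of epochs by their cost gives the bound. ∎

**Corollary 1.** For all $N$, $d$, $T$, and $R\ge20\sqrt T$,

$$\mathcal E^\star(R)=\mathcal O\Big(\log^8(4dT)\Big[d^2+d^{3/2}\frac{\zeta T}{NR}\Big]\Big),$$

and this energy bound can be met on every sample path.

*Proof:* Put $\rho=R/20$. If $\rho\ge2\sqrt\kappa/B$, apply Theorems 1 and 2. Otherwise, $T\le\rho^2=\mathcal O(d\Lambda)$. In that case, let each device send $\sqrt d\,\nabla f_t^n(x_t)$ in every round, at a total energy of at most $dT=\mathcal O(d^2\Lambda)$. The estimate $y/(N\sqrt d)$ is unbiased and has second moment at most $2$. Projected gradient descent [25] with this estimate has regret at most $\sqrt{2T}$. ∎

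**Remark 2.** When $\zeta=0$, an average optimality gap $\epsilon$ is reached in $\mathcal O(1/\epsilon^2)$ rounds at average power $\tilde{\mathcal O}(d^2\epsilon^2)$. Our benchmark differs from that of [1]: it is fixed over time, but it is not required to satisfy any power constraint.

## V. Lower Bounds

In this section, all protocol randomness and fading gains are treated as public. Every broadcast is then a function of public randomness and earlier channel outputs. A guarantee on every instance also holds on average over a random instance.

We use the following consequence of the chain rule. Suppose two output laws have Gaussian noise of variance $\sigma^2$ and differ only in their conditional means. Their relative entropy is the expected total squared difference of those means, divided by $2\sigma^2$.

### A. The Cost of Drifting Apart

**Theorem 3.** If $N\ge2$, $\zeta>0$, and $R\ge1$, then

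$$\mathcal E^\star(R)\ge\frac1{15}\Big\lfloor\frac T{\lceil4NR/\zeta\rceil}\Big\rfloor.$$

*Proof:* Form $J=\lfloor T/L\rfloor$ blocks of length $L=\lceil4NR/\zeta\rceil$. In block $k$, devices 1 and 2 have losses $\frac\zeta2a_kx(1)$ and $\frac\zeta2a_k'x(1)$, where $a_k,a_k'\in\{\pm1\}$. All other losses are zero. Assumption 3 holds with $b^n=0$.

In the *null* instance, the $a_k$ are independent and uniform, and $a_k'=-a_k$. Fix $k$ and a sign $a$. Consider the instance that follows the null before block $k$, has $a_k=a_k'=a$, and is zero afterward. Let $\bar x$ be the average of $x_t(1)$ over block $k$. The regret guarantee gives $(\zeta L/N)(1+a\,\mathbb E\bar x)\le R$, so

$$a\,\mathbb E\bar x\le-3/4.\tag{10}$$

Give the server separate outputs $s^1+z^1$ and $s^2+z^2$, with independent noises of variance $1/2$. It can reconstruct the original output, because the other devices have no private information. Condition on the history before block $k$. Let $P_{aa'}$ be the law of the separate outputs during the block when its signs are $(a,a')$. Applying (10) to both signs gives

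$$\mathbb E\,\mathrm{TV}(P_{++},P_{--})\ge3/4.$$

The density of $P_{aa'}$ is the product of a factor that does not depend on $a'$ and a factor that does not depend on $a$. For the squared Hellinger distance $h^2(P,P')=1-\int\sqrt{dP\,dP'}$, it follows that

$$h^2(P_{++},P_{--})=h^2(P_{+-},P_{-+}).$$

Let $P_0$ be the law of pure noise. Then $e_{aa'}=\mathrm{KL}(P_{aa'}\|P_0)$ is the conditional expected energy of the two devices in the block. From $\mathrm{TV}^2\le2h^2$, the triangle inequality for $h$, and $2h^2\le\mathrm{KL}$,

$$\mathrm{TV}(P_{++},P_{--})^2\le2(e_{+-}+e_{-+}).$$

Under the null, the two devices thus spend $\mathbb E[e_{+-}+e_{-+}]/2\ge9/64$ in each block. One of them spends at least $9J/128\ge J/15$ in total. ∎

### B. The Cost of Dimension

**Theorem 4.** There are absolute constants $c,C>0$ such that, if $R\ge1$, $d\ge C$, and $T\ge Cd^4NR$, then $\mathcal E^\star(R)\ge cd^2$, even when $\zeta=0$.

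*Proof:* Let $k=\lfloor d/2\rfloor$, and write the first $2k$ coordinates of $x$ as $(x',x'')$. Put $\gamma=1/(2\sqrt k)$ and draw $a$ uniformly from $\{\pm\gamma\}^k$. Independently, draw a $k\times k$ matrix $\Gamma$ with i.i.d. $\mathcal N(0,1/(4k^2))$ entries, conditioned on $\|\Gamma\|_F\le1$. This conditioning event has probability at least $3/4$.

Divide the rounds into $k$ blocks, each of length at least $T/(2k)$. In block $i$, every device has the loss $\frac12\|(x'-a)_{1:i}\|$. Device 1 has the additional fixed loss $\frac14\|x''-\Gamma x'\|$. For each $(a,\Gamma)$, Assumptions 1–3 hold with $\zeta=0$, and the point $(a,\Gamma a)\in\mathcal X$ has zero loss.

Let $(x_i',x_i'')$ be the average deployed model in block $i$. Obtain $w_i$ from $x_i'$ by replacing its first $i$ coordinates with those of $a$. Set $w_0=x_0''=0$, and note that $\|w_i\|\le3/2$. By convexity and the regret guarantee,

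$$\mathbb E\sum_{i=1}^k\|x_i''-\Gamma w_i\|\le8kNR/T.\tag{11}$$

Call $i$ *fresh* if $a(i)w_{i-1}(i)\le0$. Since $a(i)$ is first used in block $i$, each index is fresh with probability at least $1/2$. The number $r$ of fresh indices is therefore at least $k/4$ with probability at least $1/3$.

Let $F$ and $F'$ have columns $w_i-w_{i-1}$ and $x_i''-x_{i-1}''$, respectively, for the fresh $i$. The fresh rows of $F$ form a triangular matrix whose diagonal entries have magnitude at least $\gamma$. By Cauchy–Binet, the product of the $r$ singular values of $F$ is at least $\gamma^r$. Each singular value is at most $3\sqrt k$. Hence at least $\lceil r/2\rceil$ of them are at least

$$\sigma=\gamma^2/(3\sqrt k)=1/(12k^{3/2}).$$

Define the event

$$\mathcal A=\big\{r\ge k/4,\ \ \|F'-\Gamma F\|_F\le\sigma/(4k)\big\}.$$

The norm here is at most twice the sum in (11). Markov's inequality gives $\mathbb P(\mathcal A)\ge1/3-768k^{7/2}NR/T$, which is at least $1/4$ for large $C$.

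Now consider a second experiment in which the signal of device 1 is removed from the channel. There, $\Gamma$ is independent of $(r,F,F')$. Let $O$ hold the leading $\lceil r/2\rceil$ left singular vectors of $F$. On $\mathcal A$, every entry of $\Gamma O$ lies within $1/(4k)$ of a value determined by $(F,F')$.

Before the conditioning on $\|\Gamma\|_F$, these entries are independent Gaussians with standard deviation $1/(2k)$, and there are at least $k^2/8$ of them. Each meets its requirement with probability below $1/2$. So $\mathcal A$ has probability at most $\frac43\,2^{-k^2/8}$ in the second experiment.

If device 1 has expected energy at most $\mathcal E$, the relative entropy of the first experiment with respect to the second is at most $\mathcal E/2$. Data processing through the indicator of $\mathcal A$ yields

$$\frac{\mathcal E}2\ge\frac14\ln\Big(\frac34\,2^{k^2/8}\Big)-\ln2.\qquad\blacksquare$$

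Combining Corollary 1 with Theorems 3 and 4 solves **P1** up to logarithms in two regimes.

**Corollary 2.** Let $R\ge20\sqrt T$.

(i) If $\zeta=0$, $d\ge C$, and $T\ge Cd^4NR$, then $\mathcal E^\star(R)=\tilde\Theta(d^2)$.

(ii) If $d$ is fixed, $N\ge2$, and $\zeta T/(NR)\ge5$, then $\mathcal E^\star(R)=\tilde\Theta\big(\zeta T/(NR)\big)$.

### C. Packet-Based Transmission and Separate Design

The last two bounds use one family of instances. There are $J$ blocks of $L$ rounds, and all devices have the loss $a_kx(1)$ in block $k$, for independent uniform signs $a_k$. Any remaining losses are zero. These instances have $\zeta=0$.

**Theorem 5.** Let $\sqrt T\le R\le T/8$. For any protocol with regret at most $R$, even over a noiseless uplink, there is an instance on which the expected number of rounds with a transmission is at least $T/(50R)$. If a device spends at least $e_0$ in every round in which it transmits, then some device needs expected energy at least $e_0T/(50NR)$.

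*Proof:* Take $J=\lfloor T^2/(64R^2)\rfloor$ and $L=\lfloor T/J\rfloor$. Let $\mu$ be the expected number of blocks containing a transmission.

The models that the server would deploy if all devices were silent throughout block $k$ are independent of $a_k$, so their expected loss is zero. The actual models coincide with them unless a device transmits in that block. The expected total loss is thus at least $-2L\mu$.

By Khintchine's inequality, the best fixed model has expected loss at most $-L\sqrt{J/2}$. Hence $R\ge L(\sqrt{J/2}-2\mu)$. Since $R/L\le\sqrt J/4$ and $J\ge T^2/(128R^2)$, we obtain $\mu\ge T/(50R)$. ∎

A separate design first fixes the learning rule and then asks the communication system to reproduce its iterates. We take projected online gradient descent with $w_1=0$ and

$$w_{t+1}=\Pi_{\mathcal X}\big(w_t-\nabla f_t(w_t)/R\big).$$

Its regret is at most $R$ when $R\ge\sqrt T$ [25].

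**Theorem 6.** Suppose a protocol guarantees $\mathbb E\|x_t-w_t\|\le1/4$ for all $t$ on every instance with identical deterministic losses. Then, on some such instance, a device needs expected energy at least

$$\frac1{4N^2}\Big\lfloor\frac T{\lceil2R\rceil+1}\Big\rfloor.$$

*Proof:* Take $L=\lceil2R\rceil+1$ and $J=\lfloor T/L\rfloor$. In the last round of block $k$, we have $w_t(1)=-a_k$. The sign of $x_t(1)$ therefore identifies $a_k$ with error probability at most $1/4$. By Fano's inequality and the independence of the signs, the channel outputs carry at least $J/8$ nats about them.

If each device has expected energy at most $\mathcal E$, this information is at most

$$\frac12\,\mathbb E\sum\Big\|\sum_ns^n\Big\|^2\le\frac{N^2\mathcal E}2,$$

where the outer sum runs over all slots. ∎

For fixed $d$, $N$, and $e_0$, with $R=20\sqrt T$, both theorems give $\Omega(\sqrt T)$. Corollary 1 gives $\mathcal O(\log^8T)$ for the same regret on the same instances.

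## VI. Conclusions

For convex Lipschitz losses that do not react to the learner, devices that drift together can attain the optimal order of expected static regret with total energy $\tilde{\mathcal O}(d^2)$. This is tight up to logarithms for large $d$ and long horizons. When the devices drift apart, the required energy in fixed dimension is $\tilde\Theta(\zeta T/(NR))$, in the range of Corollary 2. Neither packet-based transmission nor coded reproduction of online gradient descent can reach polylogarithmic energy, which gives a quantitative basis for the joint design advocated in [1].

The results are scaling laws. The constants and logarithmic powers are large, and we make no claim about practical performance. The dependence of the drift term on $d$ remains open, as do extensions to dynamic benchmarks and imperfect channel knowledge.

## References

[1] J. Wang, B. Liang, M. Dong, G. Boudreau, and H. Abou-Zeid, "Joint online optimization of model training and analog aggregation for wireless edge learning," *IEEE/ACM Trans. Netw.*, 2024.

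[2] J. Wang, Y. Liu, B. Liang, and M. Dong, "Constrained over-the-air model updating for wireless online federated learning with delayed information," arXiv:2501.05637, 2025.

[3] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, 2020.

[4] T. Sery, N. Shlezinger, K. Cohen, and Y. C. Eldar, "Over-the-air federated learning from heterogeneous data," *IEEE Trans. Signal Process.*, 2021.

[5] X. Cao and T. Başar, "Distributed constrained online convex optimization over multiple access fading channels," *IEEE Trans. Signal Process.*, 2022.

[6] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[7] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[8] S. Salgia, Q. Zhao, T. Gabay, and K. Cohen, "A communication-efficient adaptive algorithm for federated learning under cumulative regret," arXiv:2301.08869, 2023.

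[9] A. Kalai and S. Vempala, "Efficient algorithms for online decision problems," *J. Comput. Syst. Sci.*, 2005.

[10] U. Sherman and T. Koren, "Lazy OCO: Online convex optimization on a switching budget," arXiv:2102.03803, corrected version.

[11] N. Agarwal, S. Kale, K. Singh, and A. Thakurta, "Differentially private and lazy online convex optimization," in *Proc. COLT*, 2023.

[12] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," in *Proc. COLT*, 2010.

[13] S. Yang, D.-Y. Li, and L. Zhang, "Distributed online convex optimization with compressed communication: Optimal regret and applications," arXiv:2604.09276, 2026.

[14] V. Kanade, Z. Liu, and B. Radunović, "Distributed non-stochastic experts," arXiv:1211.3212, 2012.

[15] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *Proc. STOC*, 2010.

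[16] N. Agarwal and K. Singh, "The price of differential privacy for online learning," in *Proc. ICML*, 2017.

[17] D. van der Hoeven, T. van Erven, and W. Kotłowski, "The many faces of exponential weights in online learning," in *Proc. COLT*, 2018.

[18] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," in *Proc. ICML*, 2020.

[19] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[20] S. Bubeck, Y. T. Lee, and R. Eldan, "Kernel-based methods for bandit convex optimization," in *Proc. STOC*, 2017.

[21] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[22] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. COLT*, 2022.

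[23] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[24] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[25] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.
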